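# THE NUMBER OF TERMS NEEDED IN THE CONVEX FUNCTION OF A MULTIFUNCTION

Claude

*Autonomous unpublished manuscript*

47H05, 46B10, 52A41

Coodey and Simons recovered the interior of the domain of a maximal monotone operator $S$ from a convex function $\chi_S$, which is built from convex combinations of arbitrarily many points of the graph. In a reflexive space one point is enough. We prove that, in a Banach space with a separable nonreflexive quotient, no bounded number is enough. The functions $\chi_{S,m}$ built from $m$ points can all be Lipschitz on the whole space, with any prescribed positive, nondecreasing, unbounded sequence of Lipschitz constants, while the domain of $S$ is closed and nowhere dense. We also prove that $m$ points determine $\operatorname{dom}\chi_S$ itself, for every monotone $S$, exactly when the dimension of the space is at most $m$.

## Introduction

In what follows, $E$ is a nonzero real Banach space and $S:E\to2^{E^*}$ is a multifunction with graph $G(S)$ and nonempty domain $D(S)$. Coodey and Simons [2] defined a convex function $\chi_S$ as a supremum over all finite convex combinations of points of $G(S)$. They proved that
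$$\operatorname{int}D(S)=\operatorname{int}(\operatorname{dom}\chi_S)$$
when $S$ is maximal monotone. They noted that the one-point function $\psi_S$ of [9] is adequate in reflexive spaces, and suggested, without an example, that it is not adequate in general. We shall confirm this, and show that two points, or any other fixed number, do no better.

The $m$-point functions $\chi_{S,m}$ are introduced in Definition 2. Theorem 5 records what is true in reflexive spaces. In Theorem 7, we prove that $\operatorname{dom}\chi_{S,m}=\operatorname{dom}\chi_S$ for all monotone $S$ if and only if $\dim E\le m$. In larger dimensions there are counterexamples among subdifferentials. In particular, there is a maximal monotone operator on the plane with $\operatorname{dom}\psi_S\ne\operatorname{dom}\chi_S$. As far as we recall, the existence of a maximal monotone operator with this property is left open in [10].

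Lemmas 10–13 prepare for our main result, Theorem 14. Suppose that $E$ has a separable nonreflexive quotient, that $0<c_1\le c_2\le\cdots\le\infty$, that $c_1<\infty$, and that $\sup_m c_m=\infty$. We construct a maximal monotone $S$, with closed and nowhere dense domain, such that
$$\sup_{\|w\|\le r}\chi_{S,m}(w)=c_mr\qquad\text{for all }m\ge1\text{ and }r>0.$$
If $E$ is reflexive, or if $\sup_m c_m<\infty$, these equalities force $c_m\le2c_1$. We deduce in Corollary 15 that a separable space is reflexive exactly when $\psi_S$ can replace $\chi_S$ in the theorem of Coodey and Simons. Theorem 14 says nothing about nonreflexive spaces, such as $\ell^\infty$, all of whose separable quotients are reflexive.

The closest earlier examples that we know are Yang's counterexamples to Rockafellar's sum conjecture [11], on spaces having $c_0$ or $\ell^1$ as a subspace or quotient, and their simplification by Boţ [1]. There $\overline{D(S)}$ fails to be convex, and [11, Theorem 1(iii)] provides a point of $\operatorname{dom}\psi_S$ outside $\overline{D(S)}$. Our question requires finiteness on an open set. The graph in [1] contains lines with directions $(k,k^*)$ for which $\langle k,k^*\rangle=0$ and $\|k^*\|/\|k\|$ is arbitrarily large, and this makes $\psi_S$ unbounded on every ball. Our construction is different: it is inductive and, in the separable case, produces a countable graph.

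We now describe our tools. Nonreflexivity enters through the inductive step of James's construction of triangular systems [6]. Triangular pairings also underlie Gossez's operator [5] and the examples in [1, 11]. We encode points of a graph by affine functions, as Fitzpatrick did in [4]. Finally, we use the following theorem of Fan, Glicksberg and Hoffman [3], in which $\sigma_n$ denotes the set of probability vectors in $\mathbb R^n$.

**Theorem 1.** *Let $F_1,\dots,F_n$ be real concave functions on a nonempty convex set $X$. Suppose that, for each $a\in\sigma_n$, the function $\sum_ja_jF_j$ takes a positive value. Then there is a point of $X$ at which every $F_j$ is positive.*

## The functions with boundedly many terms

**Definition 2:** For $m\ge1$ and $w\in E$, let
$$\chi_{S,m}(w):=\sup_{(y_1,y_1^*),\dots,(y_m,y_m^*)\in G(S),\ a\in\sigma_m}\frac{\sum_ia_i\langle w-y_i,y_i^*\rangle}{1+\|\sum_ia_iy_i\|}.\tag{2.1}$$
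These functions are convex and lower semicontinuous, and they increase with $m$. The functions of [9] and [2] are $\psi_S:=\chi_{S,1}$ and $\chi_S:=\sup_m\chi_{S,m}$. Their domains are unchanged by an equivalent renorming of $E$.

We quote three facts from [2]. They are Lemma 11(a) with its proof, the remark after Theorem 6, and part of Theorem 14(a) of that paper.

**Theorem 3.** *Let $S$ be monotone.*

(a) *If $(w,w^*)\in G(S)$ then $\chi_S(w)\le\max\{\langle w,w^*\rangle,\|w^*\|\}$. Hence $\operatorname{co}D(S)\subset\operatorname{dom}\chi_S$.*

(b) *$S$ is locally bounded at each point of $\operatorname{int}(\operatorname{dom}\psi_S)$.*

(c) *If $S$ is maximal monotone then $\operatorname{int}(\operatorname{dom}\chi_S)=\operatorname{int}D(S)$.*

Lemma 4 will be used to transfer our examples to larger spaces. For part (a), see also [11, Theorem 2].

**Lemma 4.** *Let $N$ be a proper closed subspace of $E$, and $\pi:E\to E/N$ the quotient map. Let $S$ be maximal monotone on $E/N$, and put $T:=\pi^*S\pi$. Then:*

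(a) *$T$ is maximal monotone, and $D(T)=\pi^{-1}(D(S))$.*

(b) *$\max\{\chi_{T,m}(w),0\}=\max\{\chi_{S,m}(\pi w),0\}$ for all $w\in E$ and $m\ge1$.*

**Proof:** (a) Only maximality needs proof. Let $(x,x^*)$ be monotonically related to $G(T)$. Since $G(T)$ is invariant under translation by $N\times\{0\}$, $x^*$ vanishes on $N$, so $x^*=\pi^*z^*$ for some $z^*$. Then $(\pi x,z^*)$ is monotonically related to $G(S)$, and so belongs to it.

(b) Lifting points of $G(S)$ to $G(T)$ leaves the numerator in (2.1) unchanged and does not decrease the denominator. By adding a common element of $N$ to the lifts, we can bring the new denominator arbitrarily close to the old one. □

Part (a) of the next theorem is essentially the reflexive result of [9]. We include a short proof.

**Theorem 5.** *Let $S$ be maximal monotone.*

(a) *If $E$ is reflexive then $\operatorname{int}(\operatorname{dom}\chi_{S,m})=\operatorname{int}D(S)$ for all $m$.*

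(b) *Let $0<c<\infty$ and $\psi_S\le c\|\cdot\|$ on $E$. If $E$ is reflexive, or if $\chi_S$ is finite on the unit ball, then $\chi_S\le2c$ on the unit ball.*

**Proof:** (a) By Theorem 3(a), it is enough to show that each $w\in\operatorname{int}(\operatorname{dom}\psi_S)$ lies in $D(S)$. Renorm $E$ so that $E$ and $E^*$ are strictly convex, and let $J$ be the duality map. By Rockafellar's theorem [8], $S(\cdot+w)+nJ$ is surjective for each $n\ge1$. So there are $(y_n,y_n^*)\in G(S)$ with
$$n\|w-y_n\|^2=\langle w-y_n,y_n^*\rangle\le\psi_S(w)(1+\|y_n\|).$$
Thus $y_n\to w$, and $(y_n^*)$ is bounded by Theorem 3(b). If $w^*$ is a weak cluster point of $(y_n^*)$, then $(w,w^*)$ is monotonically related to $G(S)$. Hence $w\in D(S)$.

(b) If $(y,y^*)\in G(S)$, then $\langle w-y,y^*\rangle\le c\|w\|(1+\|y\|)$ for all $w$, and so $\|y^*\|\le c(1+\|y\|)$. By (a) or Theorem 3(c), the open unit ball lies in $D(S)$. Theorem 3(a) gives $\chi_S\le2c$ there, and lower semicontinuity extends this to the closed ball. □

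## The number of terms needed for the domain

**Lemma 6.** *For each $m\ge1$, there is a proper, convex, lower semicontinuous function on $\mathbb R^{m+1}$ whose subdifferential $S$ satisfies $\chi_{S,m}(0)<\infty=\chi_{S,m+1}(0)$.*

**Proof:** We use Euclidean norms. Choose unit vectors $v_0,\dots,v_m\in\mathbb R^m$ with $\sum_jv_j=0$ and $\langle v_i,v_j\rangle=-1/m$ for $i\ne j$. For $u,z\in\mathbb R^m$, put
$$h_u(z):=\max\{|z|^2,\ |u|+\langle u,z\rangle\}.$$
If $|u|,|u'|\le R$, then $h_u(z)=h_{u'}(z)=|z|^2$ for $|z|\ge R+1$. It follows that $|h_u-h_{u'}|\le(R+2)|u-u'|$ everywhere.

By moving out and back along the rays $[0,\infty)v_j$ in small steps, we obtain a sequence $u_0=0,u_1,u_2,\dots$ with three properties. Any two consecutive terms lie on a common one of these rays. We have $|h_{u_{k+1}}-h_{u_k}|\le1$ for all $k$. Each vector $Rv_j$, with $R$ a positive integer, occurs in the sequence.

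Put $t_k:=4^{-k}$ and, for $(s,z)\in\mathbb R\times\mathbb R^m$,
$$g_k(s,z):=t_ks-3k+h_{u_k}(z),\qquad g:=\sup_{k\ge0}g_k.$$
Since $g_k(s,z)\le|s|-2k+|z|^2$, the function $g$ is locally the maximum of finitely many $g_k$. Let $S:=(\partial g)^{-1}$, which is the subdifferential of the conjugate of $g$.

Say that $k$ is *active* at $(s,z)$ if $g_k(s,z)=g(s,z)$. We have
$$-\tfrac34t_ks-4\le g_{k+1}(s,z)-g_k(s,z)\le-\tfrac34t_ks-2.\tag{6.1}$$
So an active $k$ satisfies $t_ks\ge-16/3$ and, if $k\ge1$, also $t_ks\le-2/3$. Consequently, two distinct active indices must be consecutive. Hence there is a $j$ such that $u_k\in[0,\infty)v_j$ for every active $k$. Choose one, and call it the *type* of $(s,z)$.

Let $(y,y^*)\in G(S)$, where $y^*=(s,z)$ has type $j$. By the formula for the subdifferential of a maximum, $y$ is a convex combination of vectors of two forms: $(t_k,2z)$ with $k$ active, and $(t_k,u_k)$ with $k$ active and $|u_k|+\langle u_k,z\rangle\ge|z|^2$. Let $i\ne j$ and $w_i^*:=(0,mv_i)$. For vectors of these two forms,
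$$\langle(t_k,2z),y^*-w_i^*\rangle\ge-6+2|z|^2-2m|z|\ge-6-m^2/2,$$
$$\langle(t_k,u_k),y^*-w_i^*\rangle=t_ks+\langle u_k,z\rangle+|u_k|\ge-6.$$
Thus $\langle y,y^*-w_i^*\rangle\ge-6-m^2/2$.

Any $m$ points $(y_l,y_l^*)$ of $G(S)$ omit one of the $m+1$ types, say $i$. So, for $a\in\sigma_m$,
$$-\sum_la_l\langle y_l,y_l^*\rangle\le6+m^2/2+m\Big|\sum_la_ly_l\Big|.$$
This proves that $\chi_{S,m}(0)<\infty$.

Now let $R$ be a positive integer. For each $j$, choose $k$ with $u_k=Rv_j$, and put
$$y_j:=(t_k,Rv_j),\qquad y_j^*:=(-2/t_k,-v_j/2).$$
By (6.1), $g_l(y_j^*)$ increases with $l$ up to $l=k$ and then decreases, so $k$ is active at $y_j^*$. Since $R/2>1/4$, we have $(y_j,y_j^*)\in G(S)$. Further, $\langle y_j,y_j^*\rangle=-2-R/2$, and the average of $y_0,\dots,y_m$ has norm at most $1$. Hence $\chi_{S,m+1}(0)\ge1+R/4$, and $R$ is arbitrary. □

**Theorem 7.** *Let $m\ge1$.*

(a) *If $\dim E\le m$, then $\operatorname{dom}\chi_{S,m}=\operatorname{dom}\chi_S$ for every monotone $S$.*

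(b) *If $\dim E>m$, there is a proper, convex, lower semicontinuous function on $E$ whose subdifferential $S$ satisfies $\operatorname{dom}\chi_{S,m}\ne\operatorname{dom}\chi_{S,m+1}$.*

**Proof:** (a) We adapt the extreme point proof of Carathéodory's theorem. Let $w\in\operatorname{dom}\chi_{S,m}$. By Theorem 3(a), we may suppose that $w\notin\operatorname{co}D(S)$. There is a $C\ge0$ such that
$$\sum_ib_i\langle w-y_i,y_i^*\rangle\le C\Big(1+\Big\|\sum_ib_i(y_i-w)\Big\|\Big)\tag{7.1}$$
whenever $(y_1,y_1^*),\dots,(y_k,y_k^*)\in G(S)$ and $b\in\sigma_k$ has at most $m$ nonzero coordinates.

Fix such points and any $a\in\sigma_k$. Put $d:=\sum_ia_i(y_i-w)\ne0$, and let
$$\Pi:=\Big\{b\in\sigma_k:\ \sum_ib_i(y_i-w)\in\mathbb Rd\Big\}.$$
This polytope is cut out of the nonnegative orthant by at most $m$ linear equations, so its vertices satisfy (7.1). The map $b\mapsto\sum_ib_i(y_i-w)$ sends $\Pi$ onto a convex subset of $\mathbb Rd$ that misses $0$. So both sides of (7.1) are affine on $\Pi$, and (7.1) holds at $a$. Hence $\chi_S(w)\le C(1+\|w\|)$.

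(b) Apply Lemma 4, with $N$ of codimension $m+1$, to the operator $\partial f$ of Lemma 6. The maximal monotone operator $\pi^*(\partial f)\pi$ is contained in $\partial(f\circ\pi)$, and so equals it. □

## Configurations

In this section, $E$ is separable and nonreflexive. We fix a sequence $0<c_1\le c_2\le\cdots\le\infty$ with $\sup_mc_m=\infty$, and put $c_\infty:=\infty$.

Regard $E$ as a subspace of $E^{**}$. By Riesz's lemma, there is a $\xi\in E^{**}$ with $\|\xi\|<2$ and $\operatorname{dist}(\xi,E)>1$. Let $W:=E+[0,\infty)\xi$. For $x\in W$, let $\varepsilon(x)$ be the coefficient of $\xi$, so that $\varepsilon(x)\le\operatorname{dist}(x,E)$. We shall use three standard facts.

(L1) If $F\subset E$ is finite, there is an $f\in E^*$ that vanishes on $F$ and satisfies $\|f\|\le1$ and $\langle\xi,f\rangle=1$. Indeed, the norm of $\xi$ on $F^\perp$ is $\operatorname{dist}(\xi,\operatorname{span}F)>1$.

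(L2) If $G\subset E^*$ is finite, there is a $u\in E$ with $\|u\|\le2$ such that $u-\xi$ vanishes on $G$. This is Helly's theorem.

(L3) If $F\subset E^{**}$ and $G\subset E^*$ are finite and $N\ge1$, there are $e_1,\dots,e_N\in E$ annihilated by $G$, and $e_1^*,\dots,e_N^*\in E^*$ annihilated by $F$, with $\langle e_k,e_l^*\rangle=\delta_{kl}$. To see this, choose the $e_k$ linearly independent modulo $\operatorname{span}F$.

**Definition 8:** Consider quintuples
$$p=(x_p,x_p^*,\gamma_p,\lambda_p,\ell_p)\in W\times E^*\times\mathbb R\times[0,\infty)\times\{1,2,\dots,\infty\}.$$
Write $\varepsilon_p:=\varepsilon(x_p)$, and put
$$K(p,q):=\gamma_p+\gamma_q-\langle x_p,x_q^*\rangle-\langle x_q,x_p^*\rangle+\min\{\lambda_p\varepsilon_q,\lambda_q\varepsilon_p\}.$$
A *node* is a quintuple of one of the following three kinds:

- *real*, if $\varepsilon_p=\lambda_p=0$, $\ell_p=1$ and $\gamma_p=\langle x_p,x_p^*\rangle$;
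- *thick*, if $\varepsilon_p=\lambda_p=0$, $2\le\ell_p<\infty$ and $\gamma_p>\langle x_p,x_p^*\rangle$;
- *virtual*, if $\varepsilon_p>0$, $\ell_p=\infty$ and $K(p,p)>0$.

Thus $K(p,p)=0$ for real nodes, and $K(p,p)>0$ for all others. If $p$ and $q$ are real, then $K(p,q)=\langle x_p-x_q,x_p^*-x_q^*\rangle$. We write $o$ for the real node $(0,0,0,0,1)$.

Real nodes will be the points of our graph. A thick node stands for the average of $\ell_p$ real nodes. A virtual node reserves room for infinitely many thick nodes, to be added later.

**Definition 9:** Let $P$ be a finite indexed family of nodes that includes $o$. For a probability vector $a$ on $P$, put
$$x(a):=\sum_pa_px_p,\qquad x^*(a):=\sum_pa_px_p^*,\qquad\ell(a):=\sum_{a_p>0}\ell_p,$$
$$V(a):=\tfrac12\sum_{p,q}a_pa_qK(p,q).$$
A *barrier* is a pair $(B,\delta)$, where $B$ is a closed ball of $E^{**}$ and $\delta>0$. We call $P$, together with a finite set of barriers, a *configuration* if the following hold.

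(C1) $K(p,q)>0$ for distinct members $p,q$ of $P$.

(C2) For each of the barriers $(B,\delta)$ and each $a$, if $x(a)\in B$ then $V(a)>\delta$.

(C3) $\|x^*(a)\|<c_{\ell(a)}(1+\|x(a)\|)$ for each $a$.

When all the nodes are real, $V(a)$ is the difference between the two sides of [2, Lemma 11(b)]. Barriers will keep balls out of $D(S)$, and (C3) will bound the functions $\chi_{S,m}$. In Lemmas 10–13, a configuration with family $P$ is given. To say that a node or a barrier *can be adjoined* means that the result is again a configuration.

**Lemma 10.** *There are $\eta>0$ and a finite set $G\subset E^*$, containing $x_j^*$ for all $j\in P$, with properties (a) and (b) below. Here we call $h\in E^{**}$ small if $|\langle h,g\rangle|\le\eta$ for all $g\in G$.*

(a) *If $h$ is small then, for each $a$ and each barrier $(B,\delta)$ of the configuration,*
$$x(a)+h\in B\ \Longrightarrow\ V(a)>\delta+\eta,\tag{10.1}$$
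$$\|x^*(a)\|<c_{\ell(a)}(1+\|x(a)+h\|).\tag{10.2}$$

(b) *Let $p$ be a new node and $q\in P$. Suppose that $x_p-x_q$ is small, that $K(p,p)\ge K(q,q)-\eta$, and that $K(p,j)\ge K(q,j)-\eta$ for all $j\in P$. Then (C2) holds for $P\cup\{p\}$.*

*Furthermore:*

(c) *For any new node $p$, (C3) holds for $P\cup\{p\}$ provided that $c_{\ell_p}>\max_{j\in P\cup\{p\}}\|x_j^*\|$. This proviso is met whenever $\ell_p$ is sufficiently large.*

**Proof:** (a) Suppose that no pair $(G,\eta)$ works. Then there is a net $(a^\alpha,h^\alpha,\eta_\alpha)$ of counterexamples with $h^\alpha\to0$ weak\* and $\eta_\alpha\to0$. Passing to a subnet, we may suppose that $a^\alpha\to a$, that $\ell(a)\le\ell(a^\alpha)$, and that the same condition fails for each $\alpha$. Now $x(a^\alpha)+h^\alpha\to x(a)$ weak\*. Closed balls are weak\* closed and the norm is weak\* lower semicontinuous, so $a$ violates (C2) or (C3). This is a contradiction.

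(b) Given $a$ on $P\cup\{p\}$, form $a'$ on $P$ by moving the weight of $p$ to $q$. Then $x(a)=x(a')+a_p(x_p-x_q)$ and $V(a)\ge V(a')-\eta/2$. Now apply (10.1).

(c) If $a_p>0$, then $\|x^*(a)\|<c_{\ell_p}\le c_{\ell(a)}$. □

The next lemma spreads a thick node over distant real nodes. A convex combination that omits one of them, and gives the others appreciable weight, then has a large denominator in (2.1).

**Lemma 11.** *Let $p\in P$ be thick, $N:=\ell_p$ and $M>0$. Then $p$ can be replaced by real nodes $p_1,\dots,p_N$ so that the result is a configuration, the triple $(x_p,x_p^*,\gamma_p)$ is the average of the triples $(x_{p_k},x_{p_k}^*,\gamma_{p_k})$, and*
$$\|x_{p_k}\|\ge M,\qquad\|x_{p_k}^*\|\le\|x_p^*\|+1\qquad(k=1,\dots,N).$$

**Proof:** Take $G$ from Lemma 10, and apply (L3) with $F:=\{x_j:j\in P\}$. Put $\kappa:=\gamma_p-\langle x_p,x_p^*\rangle>0$ and
$$v_k:=e_k-\frac1N\sum_le_l,\qquad v_k^*:=\frac{\kappa N}{N-1}\Big(e_k^*-\frac1N\sum_le_l^*\Big).$$
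Both families sum to $0$. Also $\langle v_k,v_l^*\rangle$ equals $\kappa$ if $k=l$, and $-\kappa/(N-1)$ otherwise. For $R>0$, define the real nodes
$$p_k:=(x_p+Rv_k,\ x_p^*+v_k^*/R,\ \gamma_p,\ 0,\ 1).$$
Their average is as required, and the norm conditions hold for large $R$. We have $K(p_k,j)=K(p,j)$ for $j\in P\setminus\{p\}$, and $K(p_k,p_l)=2\kappa-2\langle v_k,v_l^*\rangle$. This gives (C1).

For $a$ on the new family, form $a'$ on $P$ by giving $p$ the total weight of the $p_k$. Put $v(a):=\sum_ka_{p_k}v_k$ and $v^*(a):=\sum_ka_{p_k}v_k^*$. Then
$$x(a)=x(a')+Rv(a),\qquad x^*(a)=x^*(a')+v^*(a)/R,$$
$$V(a)=V(a')-\langle v(a),v^*(a)\rangle.$$

Suppose that (C2) or (C3) fails at $a^n$ when $R=R_n$, where $R_n\to\infty$. We may suppose that the same condition fails each time, that the $a^n$ have a common support, and that $a^n\to a$. The sequence $x(a^n)$ is bounded: either it lies in a fixed ball, or $c_1\|x(a^n)\|\le\|x^*(a^n)\|$. So $R_nv(a^n)$ is bounded in a finite dimensional space, and we may suppose that it converges to some $h$, which is annihilated by $G$. It follows that $v(a)=0$, that is,
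$$a_{p_1}=\dots=a_{p_N}.$$

If (C2) fails for the barrier $(B,\delta)$, then in the limit $x(a')+h\in B$ and $V(a')\le\delta$. This contradicts (10.1).

Suppose that (C3) fails. Either the weights $a_{p_k}$ all vanish, or every $p_k$ is in the support of $a^n$. In both cases $\ell(a')\le\ell(a^n)$. In the limit, $\|x^*(a')\|\ge c_{\ell(a')}(1+\|x(a')+h\|)$, which contradicts (10.2).

Thus every sufficiently large $R$ will do. □

For a real or thick node $p$ and $(x,x^*)\in E\times E^*$, write
$$A_p(x,x^*):=\langle x,x^*\rangle+\gamma_p-\langle x,x_p^*\rangle-\langle x_p,x^*\rangle.$$
This is affine in $(x_p,x_p^*,\gamma_p)$, and it equals $\langle x-x_p,x^*-x_p^*\rangle$ when $p$ is real.

**Lemma 12.** (a) *Let $B$ be a closed ball of $E^{**}$ that contains $x_p$ for no real $p\in P$. Then a barrier $(B,\delta)$ can be adjoined.*

(b) *Let $q\in P$ be real and $e\in E$. Then a thick node $p$ can be adjoined such that, for all $x^*\in E^*$,*
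$$A_p(x_q,x^*)\ge0\ \Longrightarrow\ \langle e,x^*-x_q^*\rangle\le1.$$

(c) *Let $m\ge1$, $0<\theta<c_m$, $\tau>0$ and $e\in E$. Then a real or thick node $p$ can be adjoined such that*
$$\ell_p=m,\qquad\|x_p\|\le\tau,\qquad0<\gamma_p\le\tau,\qquad\|x_p^*\|=\theta,\qquad\langle e,x_p^*\rangle=0.$$

**Proof:** (a) By (C1), $V(a)>0$ unless $a$ is concentrated on one real node. So $V$ is positive on the compact set $\{a:x(a)\in B\}$, and any sufficiently small $\delta$ will do.

(b) For $0<\tau\le1$, put
$$x_p:=x_q+\tau e,\qquad x_p^*:=x_q^*,\qquad\gamma_p:=\langle x_p,x_p^*\rangle+\tau^2,\qquad\lambda_p:=0.$$
Choose a finite $\ell_p\ge2$ by Lemma 10(c). Then
$$A_p(x_q,x^*)=\tau^2-\tau\langle e,x^*-x_q^*\rangle,$$
which gives the implication. We have $K(p,q)=\tau^2$ and $K(p,p)=2\tau^2$. Also $K(p,j)\to K(q,j)$ as $\tau\to0$, for each $j\in P$. So, for small $\tau$, (C1) holds, and (C2) follows from Lemma 10(b).

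(c) Take $G$ from Lemma 10. By (L3) and scaling, there are $v\in E$, annihilated by $G$, and $g\in E^*$, annihilated by $e$ and all the $x_j$, such that
$$\|g\|=\theta,\qquad\|v\|\le\tau,\qquad0<m\langle v,g\rangle\le\tau.$$
Put $p:=(v,g,m\langle v,g\rangle,0,m)$. This node is real if $m=1$ and thick otherwise. Since $K(p,j)=\gamma_p+K(o,j)$ for $j\in P$, we obtain (C1). Lemma 10(b), with $q=o$, gives (C2).

For (C3), let $t:=a_p>0$ and $c:=c_{\ell(a)}$, so that $c\ge c_m>\theta$. We may suppose that $c<\infty$ and $t<1$, since the other cases are clear. Let $b$ be the restriction of $a$ to $P$, divided by $1-t$. Applying (10.2) to $b$, with $h:=tv/(1-t)$, gives
$$(1-t)\|x^*(b)\|<c(1-t+\|x(a)\|).$$
Hence $\|x^*(a)\|\le t\theta+(1-t)\|x^*(b)\|<c(1+\|x(a)\|)$. □

Lemma 13 is the step that uses nonreflexivity.

**Lemma 13.** (a) *Let $(B,\delta)$ be a barrier of the configuration, $z\in E$ and $\rho>0$. Suppose that $B$ contains the closed ball of $E^{**}$ with centre $z$ and radius $\rho$. Then a virtual node $q$ can be adjoined such that*
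$$\|x_q-z\|\le\rho,\qquad\gamma_q=\langle z,x_q^*\rangle-\rho\|x_q^*\|-\delta.\tag{13.1}$$

(b) *Let $q\in P$ be virtual and $e\in E$. Then a thick node $p$ can be adjoined such that*
$$\|x_p-x_q\|\le4\varepsilon_q,\qquad\gamma_p=\gamma_q,\qquad x_p^*=x_q^*-\lambda_qf,\tag{13.2}$$
*where $\|f\|\le1$ and $\langle e,f\rangle=0$.*

**Proof:** (a) On the convex set $X:=\{x\in W:\|x-z\|\le\rho\}\times E^*$, define concave functions
$$F_j(x,x^*):=\langle z-x_j,x^*\rangle-\rho\|x^*\|-\delta+\gamma_j-\langle x,x_j^*\rangle+\lambda_j\varepsilon(x)\qquad(j\in P).$$
Let $a$ be a probability vector on $P$. If $\|x(a)-z\|>\rho$, then $\sum_ja_jF_j(z,\cdot)$ is unbounded above. Otherwise $(x(a),0)\in X$ and $x(a)\in B$. In that case, by (C2),
$$\begin{aligned}\sum_ja_jF_j(x(a),0)&=\sum_ja_j\gamma_j-\langle x(a),x^*(a)\rangle+\sum_{i,j}a_ia_j\lambda_j\varepsilon_i-\delta\\&\ge V(a)-\delta>0.\end{aligned}$$
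By Theorem 1, there is a point $(x_q,x_q^*)\in X$ at which all the $F_j$ are positive. Moving $x_q$ slightly towards $z+\rho\xi/2$, we may suppose that $\varepsilon_q>0$. Define $\gamma_q$ by (13.1), and put $\ell_q:=\infty$, which secures (C3).

It remains to choose $\lambda_q$. Recall that $\lambda_j=0$ whenever $\varepsilon_j=0$. So, for large $\lambda_q$ and all $j\in P$, we have $\min\{\lambda_q\varepsilon_j,\lambda_j\varepsilon_q\}=\lambda_j\varepsilon_q$, and hence
$$K(q,j)=F_j(x_q,x_q^*)>0.$$
Moreover, $K(q,q)\to\infty$ as $\lambda_q\to\infty$. Thus $q$ is a virtual node and (C1) holds.

Suppose that (C2) fails, for some barrier $(B',\delta')$, at vectors $a^n$ along a sequence of values of $\lambda_q$ tending to infinity. Then
$$\tfrac12(a_q^n)^2K(q,q)+\tfrac12\sum_{i,j\in P}a_i^na_j^nK(i,j)\le\delta',$$
so $a_q^n\to0$. A cluster point of $(a^n)$ then violates (C2) for $P$, which is impossible. Thus every sufficiently large $\lambda_q$ will do.

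(b) Take $G$ from Lemma 10. By (L1), choose $f$ vanishing at $e$ and at all the vectors $x_j-\varepsilon_j\xi$, with $\|f\|\le1$ and $\langle\xi,f\rangle=1$. Then $\langle x_j,f\rangle=\varepsilon_j$ for all $j\in P$. By (L2), choose $u\in E$ with $\|u\|\le2$ such that $u-\xi$ vanishes on $G\cup\{f\}$. Put
$$x_p:=x_q+\varepsilon_q(u-\xi)\in E,\qquad\lambda_p:=0.$$
Define $\gamma_p$ and $x_p^*$ by (13.2), and choose a finite $\ell_p\ge2$ by Lemma 10(c). For every $j\in P$, including $j=q$,
$$K(p,j)=\gamma_q+\gamma_j-\langle x_q,x_j^*\rangle-\langle x_j,x_q^*\rangle+\lambda_q\varepsilon_j\ge K(q,j)>0.$$
Also $K(p,p)=K(q,q)+\lambda_q\varepsilon_q>0$. So $p$ is thick and (C1) holds. Finally, (C2) follows from Lemma 10(b). □

## Results for maximal monotone operators

**Theorem 14.** *Suppose that $E$ has a separable nonreflexive quotient. Let $0<c_1\le c_2\le\cdots\le\infty$, with $c_1<\infty$ and $\sup_mc_m=\infty$. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded. Then there is a maximal monotone $S:E\to2^{E^*}$ such that:*

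(a) *$\sup_{\|w\|\le r}\chi_{S,m}(w)=c_mr$ for all $m\ge1$ and $r>0$.*

(b) *If $c_m<\infty$, then $\chi_{S,m}$ is finite and $c_m$-Lipschitz on $E$. If $c_m=\infty$, then $\operatorname{int}(\operatorname{dom}\chi_{S,m})=\emptyset$.*

(c) *$D(S)$ is closed and nowhere dense. If $E$ is separable, then $G(S)$ is countable.*

(d) *$\|y^*\|\le c_1+\omega(\|y\|)$ for all $(y,y^*)\in G(S)$.*

**Proof:** Suppose first that $E$ is separable, and hence nonreflexive. Let $\Delta$ be a countable dense subset of $E$ containing $0$. Start from the configuration with the single node $o$ and no barriers. At stage $n=1,2,\dots$ we carry out one task from the following list.

(T1) Given a closed ball $B$ of $E^{**}$ with centre in $\Delta$ and positive rational radius, apply Lemma 12(a) if its hypothesis holds. Otherwise do nothing.

(T2) Given a real node $q$ and $e\in\Delta$, apply Lemma 12(b).

(T3) Given $m\ge1$, a rational $\theta\in(0,c_m)$ and $e\in\Delta$, apply Lemma 12(c) with $\tau:=1/n$.

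(T4) Given a barrier, $z\in\Delta$ and a rational $\rho>0$ that satisfy the hypothesis of Lemma 13(a), apply that result.

(T5) Given a virtual node $q$ and $e\in\Delta$, apply Lemma 13(b).

If the task adjoins a thick node $p$, we replace it at once by Lemma 11, with $M\ge n$ so large that $\omega(M)\ge\|x_p^*\|+1$.

Real nodes, virtual nodes and barriers are never removed, and each gives rise to countably many tasks. So a diagonal enumeration ensures that every task that becomes available is carried out infinitely often. Let $G(S)$ consist of the pairs $(x_p,x_p^*)$, where $p$ runs through all the real nodes that occur. By (C1), $S$ is monotone.

Each stage produces finitely many real nodes. Those produced at stage $n$ by Lemma 11 satisfy $\|x_p\|\ge n$ and $\|x_p^*\|\le\omega(\|x_p\|)$. Any other real node produced at that stage comes from (T3) with $m=1$, and satisfies $\|x_p\|\le1/n$ and $\|x_p^*\|<c_1$. Hence $G(S)$ is countable, and the only possible accumulation point of $D(S)$ is $0$, which belongs to $D(S)$. This proves (c) and (d).

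We next prove that $S$ is maximal. Let $(x,x^*)$ be monotonically related to $G(S)$. Then $A_p(x,x^*)\ge0$ for every real node $p$. By averaging, the same is true for every thick node that was ever adjoined.

Suppose that $x\notin D(S)$. Since $D(S)$ is closed, some ball $B$ in (T1) misses $D(S)$ and has $x$ in its interior. So a barrier $(B,\delta)$ was adjoined. Let $\rho>0$ be rational and less than half the distance from $x$ to $E^{**}\setminus B$. Choose $z\in\Delta$ with $\|x-z\|\le\rho$. Task (T4) provided a virtual node $q$ satisfying (13.1). Thus
$$\varepsilon_q\le\rho,\qquad\|x-x_q\|\le2\rho,\qquad\gamma_q-\langle x,x_q^*\rangle\le-\delta.$$
For each $e\in\Delta$, task (T5) provided a thick node $p$ satisfying (13.2). Hence
$$\begin{aligned}0\le A_p(x,x^*)&=\langle x-x_p,x^*\rangle+\big(\gamma_q-\langle x,x_q^*\rangle\big)+\lambda_q\langle x-e,f\rangle\\&\le6\rho\|x^*\|-\delta+\lambda_q\|x-e\|.\end{aligned}$$
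Letting $e\to x$ with $q$ fixed, we obtain $\delta\le6\rho\|x^*\|$. Since $\delta$ does not depend on $\rho$, this is false for small $\rho$.

Therefore $x=x_q$ for some real node $q$. By (T2), $\langle e,x^*-x_q^*\rangle\le1$ for all $e\in\Delta$, and so $x^*=x_q^*$. Thus $S$ is maximal monotone.

We now prove (a) and (b). Any $m$ points of $G(S)$ occur together in some configuration. By (C3), each affine function of $w$ in (2.1) has slope of norm less than $c_m$. Since $(0,0)\in G(S)$ and $S$ is monotone, each of these functions is nonpositive at $0$, and one of them is identically zero. So $\chi_{S,m}\ge0$ and $\chi_{S,m}(0)=0$. If $c_m<\infty$, it also follows that $\chi_{S,m}$ is $c_m$-Lipschitz.

For the lower bound, let $p$ be the node adjoined by (T3) at stage $n$, for given $m$, $\theta$ and $e$. The triple $(x_p,x_p^*,\gamma_p)$ is the average of the triples of $m$ real nodes. So
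$$\sup_{\|w-e\|\le r}\chi_{S,m}(w)\ge\sup_{\|w-e\|\le r}\frac{\langle w,x_p^*\rangle-\gamma_p}{1+\|x_p\|}=\frac{\theta r-\gamma_p}{1+\|x_p\|}.$$
Letting $n\to\infty$ through the stages devoted to this task, and then $\theta\to c_m$, we obtain
$$\sup_{\|w-e\|\le r}\chi_{S,m}(w)\ge c_mr\qquad(e\in\Delta,\ r>0).$$
The case $e=0$ completes the proof of (a). If $c_m=\infty$, then $\chi_{S,m}$ is unbounded on every ball. A proper, convex, lower semicontinuous function on a Banach space is continuous at interior points of its domain [7, Proposition 3.3]. So $\operatorname{dom}\chi_{S,m}$ has no interior points, and (b) follows.

In the general case, construct $S$ on a separable nonreflexive quotient $E/N$, with the quotient norm, and consider $T:=\pi^*S\pi$. By Lemma 4, $T$ is maximal monotone. Both graphs contain $(0,0)$, so Lemma 4(b) gives $\chi_{T,m}=\chi_{S,m}\circ\pi$. The map $\pi$ sends each open ball onto an open ball of the same radius, and $\pi^*$ is an isometry. Hence (a)–(d) pass to $T$. □

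The hypotheses on $(c_m)$ and $\omega$ cannot simply be omitted. If (a) holds with $\sup_mc_m<\infty$, or in a reflexive space, then Theorem 5(b) gives $c_m\le2c_1$ for all $m$. If a maximal monotone $S$ has range bounded by $L$, then $\chi_S(w)\le\chi_S(y)+L\|w-y\|$ for $y\in D(S)$, and so $D(S)=E$ by Theorem 3. Thus bounded range forces $D(S)=E$, while (d) shows that, on the spaces of Theorem 14, no unbounded rate of growth does so.

**Corollary 15.** *Let $E$ be separable. Then the following are equivalent.*

(a) *$E$ is reflexive.*

(b) *$\operatorname{int}(\operatorname{dom}\psi_S)=\operatorname{int}D(S)$ for every maximal monotone $S$.*

(c) *$\operatorname{int}\big(\bigcap_m\operatorname{dom}\chi_{S,m}\big)=\operatorname{int}D(S)$ for every maximal monotone $S$.*

*If these conditions fail then, for each $k\ge1$, there is a maximal monotone $S$ such that $\operatorname{dom}\chi_{S,k}=E$ and $\operatorname{int}(\operatorname{dom}\chi_{S,k+1})=\emptyset$.*

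**Proof:** Theorem 5(a) shows that (a) implies (b). Since $D(S)\subset\bigcap_m\operatorname{dom}\chi_{S,m}\subset\operatorname{dom}\psi_S$, (b) implies (c). If $E$ is not reflexive, Theorem 14 with $c_m:=m$ shows that (c) fails. For the last assertion, apply Theorem 14 with $c_m:=1$ for $m\le k$ and $c_m:=\infty$ for $m>k$. □
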